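# The Extension Complexity of a Constrained Assignment Polytope, up to a Polynomial, for All Block Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Split the rows of an $n\times n$ array into $I_1,I_2$ and its columns into $J_1,J_2$, with $|I_1|=n_1$ and $|J_1|=n_2$. The constrained assignment problem is

$$\min\ \sum_{i,j}d_{ij}x_{ij}\tag{1}$$

$$\text{subject to}\quad \sum_i x_{ij}=1\ \text{ for all } j,\qquad \sum_j x_{ij}=1\ \text{ for all } i,\qquad x_{ij}\in\{0,1\},\tag{2}$$

$$\sum_{(i,j)\in I_1\times J_1}x_{ij}=r_1.\tag{3}$$

Let $Q=Q^{n,r_1}_{n_1,n_2}$ be the convex hull of its feasible solutions. Equation (3) fixes the numbers $r_1,r_2,r_3,r_4$ of allocations in the four blocks, taken in cyclic order, and we assume that all are positive. Let $a\le b$ be the two numbers $\min\{r_1,r_3\}$ and $\min\{r_2,r_4\}$, and put $\beta=\binom{a+b}{a}$.

Enumeration gives a linear formulation of $Q$ of size $n^2\beta$. We prove that every linear or semidefinite formulation has size at least $(n\beta)^c$, for an absolute constant $c>0$. Hence bipartite exact matching with $k\le n/2$ red edges has extension complexity $\binom nk^{\Theta(1)}$. If $a$ exceeds an absolute constant and $a\le b^{1/20}$, then linear relaxations need size $\beta^{\Omega(1)}$ even to decide which sets of cells contain a feasible assignment.

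## Contents

1. Introduction
2. Preliminaries
3. Known Inequalities and Formulations for $Q$
4. A New Family of Labelings and Assignments
5. The Lower Bound for Semidefinite Formulations
6. The Lower Bound for Deciding Feasibility
7. Conclusion

## CHAPTER 1. Introduction

The assignment problem is solved by a linear program with $n^2$ inequalities. Adding one equation with 0-1 coefficients turns it into the weighted exact matching problem in bipartite graphs. Alfakih, Yi and Murty [1] reduced that problem to the partitioned form (1)–(3) and found two classes of facets of $Q$. Wang [25] found a third class, observed that the three are still incomplete, and suggested that $Q$ has no simple description.

We ask how large a description of $Q$ must be when extra variables and semidefinite constraints are allowed. The answer depends on the four blocks

$$B_1=I_1\times J_1,\quad B_2=I_1\times J_2,\quad B_3=I_2\times J_2,\quad B_4=I_2\times J_1.$$

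A feasible assignment has $r_i$ cells in $B_i$, where $r_2=n_1-r_1$, $r_4=n_2-r_1$ and $r_3=n-r_1-r_2-r_4$. If some $r_i$ is zero, then $Q$ is a face of the Birkhoff polytope. We assume throughout that all $r_i\ge1$, and define

$$\{a,b\}=\{\min(r_1,r_3),\ \min(r_2,r_4)\},\qquad a\le b,\qquad \beta=\binom{a+b}{a}.$$

Let $\operatorname{xc}(Q)$ and $\operatorname{xc}_{\rm psd}(Q)$ be the least sizes of a linear and of a semidefinite formulation of $Q$ (Section 2.1). In the following theorems $c>0$ and $a_0$ are absolute constants.

**THEOREM 1.0.1.** *For all $r_1,r_2,r_3,r_4\ge1$,*
$$(n\beta)^c\le\operatorname{xc}_{\rm psd}(Q)\le\operatorname{xc}(Q)\le n^2\beta .$$

So a family of these polytopes has polynomial-size formulations exactly when $\beta$ is polynomially bounded. The lower bound also holds for approximate descriptions.

**THEOREM 1.0.2.** *Let $a\ge a_0$, and let $P\supseteq Q$ have a semidefinite formulation of size at most $\beta^c$. Then some 0-1 cost matrix has minimum at least $1$ over $Q$ and infimum less than $\beta^{-c}$ over $P$.*

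A relaxation with such a gap could still decide feasibility, by separating a positive optimum from zero. Our third theorem excludes this for linear relaxations.

**THEOREM 1.0.3.** *Let $a\ge a_0$, and let $P\supseteq Q$ have a linear formulation of size at most $b^{\,c\min\{a,\,b^{1/20}\}}$. Then some 0-1 cost matrix has minimum at least $1$ over $Q$ and infimum at most $0$ over $P$.*

If $P$ lies in the nonnegative orthant, it therefore has a point supported on a set of cells that contains no feasible assignment. For $a\le b^{1/20}$ the size bound is at least $\beta^{c/2}$, because $\beta\le b^{2a}$.

Let $P_{n,k}$ be the convex hull of the perfect matchings with exactly $k$ red edges in the graph obtained from $K_{n,n}$ by taking a red and a blue copy of every edge.

**COROLLARY 1.0.4.** *For $n\ge16$ and $1\le k\le n/2$, both extension complexities of $P_{n,k}$ are $\binom nk^{\Theta(1)}$. In particular, neither is bounded by $f(k)\,n^{O(1)}$ for any function $f$.*

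### 1.1. Other Results on Matching Polytopes

Rothvoss [23] proved that the perfect matching polytope of $K_n$ has exponential linear extension complexity. Jia, Svensson and Yuan [13] did the same for $P_{n,k}$ with $k$ proportional to $n$. Nägele, Nöbel and Zenklusen [17] showed that the related odd-red polytope needs large coefficients. OpenAI [19] proved an exponential semidefinite bound for the perfect matching polytope.

For small $k$, passing to a face in [13] gives only $2^{\Omega(k)}$. This leaves room for formulations of size $2^{O(k)}n^{O(1)}$, and such formulations do exist for matchings with $k$ edges in $K_n$ [14]. Corollary 1.0.4 rules them out for exact matching, although feasibility can be tested in randomized polynomial time [16].

Theorem 1.0.3 is a lower bound for monotone linear programs. An explicit function that is hard for this model was asked for by de Oliveira Oliveira and Pudlák [6] and by Hrubeš [12]; see Part [20] for a recent account. Sheshadri [24] obtains bounds for circuits of linear programs when the bit length of the data is charged. Our bound places no restriction on the coefficients. For the weaker model of monotone circuits, see [5].

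We use the inequalities of [13] and the functional of Grigoriev [10]. Chapter 5 follows the approach of [15] in the form developed in [19]. In particular, embedding a parity system through groups with terminals, and smoothing a matrix function one group at a time, are ideas from [19]. The new gadget in Chapter 4 gains a power of the group size while spending only one cell of $B_1$ per group. Chapter 6 draws on the rank method [22, 21], rescaling as in [7], spread families as in [2], and the Fourier analysis of hidden matchings [8].

## CHAPTER 2. Preliminaries

Expectations over finite sets are uniform unless stated otherwise. PSD means real, symmetric and positive semidefinite, and $\|\cdot\|_F$ is the Frobenius norm.

### 2.1. Polyhedral Theory

A *semidefinite formulation of size $m$* of a set $P$ expresses $P$ as an affine image of $\{u:A(u)\succeq0\}$, where $A$ is an affine map into the symmetric $m\times m$ matrices. The formulation is *linear* if $A(u)$ is always diagonal. Thus a linear formulation has $m$ inequalities, and its variables and equations are not counted.

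**THEOREM 2.1.1 (Yannakakis [26]; Gouveia, Parrilo and Thomas [9]).** *Let $P$ have a semidefinite formulation of size $m$. Let $x^y$ be points of $P$, and let the inequalities $d^z\cdot x\ge\epsilon$ be valid for $P$. Then there are PSD matrices $F(z),G(y)$ of order $m+1$ with*
$$d^z\cdot x^y-\epsilon=\operatorname{tr}F(z)G(y).$$
*They can be taken diagonal if the formulation is linear.*

This is conic duality, applied after restricting to the affine hull of the feasible set and to the smallest face of the cone that contains its image.

### 2.2. Graph Theory

There is a constant $h\in(0,1]$ with the following property [4]. For every large $k$, some 4-regular graph $H=(V,E)$ on $k$ vertices has at least $h|S|$ edges leaving each set $S$ with $|S|\le k/2$. Take $k$ odd, and orient $H$ along an Euler tour. Put $\Delta=\lfloor hk/100\rfloor$. We always take $k$ so large that $\Delta\ge\max\{2,hk/200\}$.

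Let $\Sigma$ be the set of the eight vectors of odd weight in $\{0,1\}^4$. Given $w\in\Sigma^k$, attach the first two bits of $w_v$ to the arcs leaving $v$ and the last two to the arcs entering $v$. Let $\nu_e(w)$ be $1$ if the two bits on the arc $e$ differ, and $0$ otherwise. Put $\nu=\sum_e\nu_e$.

A function on $\Sigma^k$ has *degree at most $t$* if it is a sum of functions that each depend on at most $t$ of the $w_v$. A *character* is $\pm(-1)^{\text{sum of some bits}}$. Up to sign the characters form an orthonormal basis, and those of degree at most $t$ span the functions of degree at most $t$. For $T\subseteq E$ put $\chi_T=\prod_{e\in T}(1-2\nu_e)$, and define

$$D=\sum_{|T|<k}\chi_T,\qquad \tilde{\mathbb E}\,g=\mathbb E_w[D(w)g(w)].$$

Since $|E|=2k$, we have $|D|\le4^k$. Call $g$ *null* if $\tilde{\mathbb E}[gg']=0$ for every $g'$ of degree at most $\Delta$.

**LEMMA 2.2.1 (after Grigoriev [10]).**

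1. *$\tilde{\mathbb E}1=1$, and $\tilde{\mathbb E}g^2\ge0$ whenever $g$ has degree at most $\Delta$.*
2. *The function $\nu$ is null.*
3. *If $V'\subseteq V$ and $|V'|\le\Delta$, the numbers $\tilde{\mathbb E}\,\mathbf 1[w_{V'}=\zeta]$ form a probability distribution. Its nonzero values are at least $8^{-|V'|}$, and the indicator of any event of probability zero is null.*

**Proof:** The degree $t$ of $\chi_T$ is the number of vertices that meet both $T$ and $E\setminus T$. As $H$ is connected, the $\chi_T$ with $|T|<k$ are orthonormal. Hence $\tilde{\mathbb E}(\pm\chi_T)=\pm1$ for these $T$, and $\tilde{\mathbb E}$ vanishes on all other characters.

Consider the set of vertices meeting only $T$ and the set meeting only $E\setminus T$. No edge joins them, so the smaller has at most $4t/h$ vertices. Therefore $\min\{|T|,2k-|T|\}\le20t/h$.

For characters of degree at most $\Delta$, write $\chi\sim\chi'$ if $\chi\chi'=\chi_T$ with $|T|<k$. The last bound forces $|T|\le2k/5$, so $\sim$ is an equivalence relation. Assign a unit vector to each class, with opposite vectors for opposite classes and orthogonal vectors otherwise. Their inner products are the numbers $\tilde{\mathbb E}[\chi\chi']$. This proves (1).

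By Cauchy–Schwarz, a 0-1 function of degree at most $\Delta$ with $\tilde{\mathbb E}g=0$ is null. This applies to each $\nu_e$ and proves (2). For (3), note that the indicator of $w_{V'}=\zeta$ equals its own square and is $8^{-|V'|}$ times a sum of characters. ■

### 2.3. Fourier Analysis

Let $K=\mathbb Z_{521}$; the number 521 is prime. For $\xi\in K^t$, let $|\xi|$ be the number of its nonzero coordinates. Hypercontractivity [18, Chapter 10] gives $\|g\|_q\le(521q)^{\ell/2}\|g\|_2$ for $q\ge2$ and every real $g$ on $K^t$ whose Fourier support lies in $\{|\xi|\le\ell\}$. By Hölder's inequality, a function $g:K^t\to[0,1]$ of mean $\mu$ therefore satisfies

$$\sum_{|\xi|=\ell}|\hat g(\xi)|^2\le(521q)^{\ell}\mu^{2-2/q}.\tag{4}$$

By Parseval's identity, the same sum is also at most $\mu$.

## CHAPTER 3. Known Inequalities and Formulations for $Q$

Exchanging $J_1$ and $J_2$ exchanges $r_1$ with $r_2$ and $r_3$ with $r_4$. So we assume from now on that $r_1,r_3\ge a$ and $r_2,r_4\ge b$.

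**LEMMA 3.0.1 (disjunctive formulation [3]).** $\operatorname{xc}(Q)\le n^2\beta$.

**Proof:** Each of $B_1,B_3$ shares a side with each of $B_2,B_4$. So one of $I_1,I_2,J_1,J_2$ consists of $a+b$ lines, of which $a$ are allocated in one block and $b$ in the other. Each of the $\beta$ choices $S$ of these $a$ lines defines a face of the Birkhoff polytope, and $Q$ is the convex hull of these faces. Write $x=\sum_Sx^S$, where $x^S\ge0$ is supported on the cells allowed by $S$, all line sums of $x^S$ equal $\lambda_S$, and $\sum_S\lambda_S=1$. ■

**LEMMA 3.0.2.** $\operatorname{xc}_{\rm psd}(Q)\ge\sqrt n$.

**Proof:** Since $Q$ is bounded, the map onto $Q$ in a formulation of size $m$ factors through $A(u)$. Thus $m(m+1)/2\ge\dim Q$. By [1], $\dim Q=n^2-2n$, and $n\ge4$. ■

A *labeling* $L$ gives each row and each column a label $0$ or $1$. A cell in $B_1$ is *violated* if its two labels are equal. A cell outside $B_1$ is *violated* if its two labels differ. Let $d^L$ be the indicator matrix of the violated cells. Call $L$ *odd* if the sum of all labels is not congruent to $r_1$ modulo 2.

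**LEMMA 3.0.3 (Jia, Svensson and Yuan [13]).** *If $L$ is odd, then $d^L\cdot x\ge1$ is valid for $Q$.*

**Proof:** Sum the labels over the cells of a feasible assignment $x$. The total is congruent to $r_1+d^L\cdot x$ modulo 2. ■

All cost matrices used below are of this form.

## CHAPTER 4. A New Family of Labelings and Assignments

### 4.1. Units

A *unit* consists of rows $p_1,p_2,p_3\in I_1$ and $p_4\in I_2$, and of columns $p'_1,p'_2,p'_3\in J_2$ and $p'_4\in J_1$. It has a *state* in $\Omega=\Sigma\cup\{*\}$. In state $*$ all its labels are $0$. In state $s\in\Sigma$, put $\tau=(1+s_1+s_2-s_3-s_4)/2\in\{0,1\}$ and use these labels:

| $p_1$ | $p_2$ | $p_3$ | $p_4$ | $p'_1$ | $p'_2$ | $p'_3$ | $p'_4$ |
|---|---|---|---|---|---|---|---|
| $s_1$ | $s_2$ | $1-\tau$ | $\tau$ | $s_3$ | $s_4$ | $\tau$ | $\tau$ |

The triples $p_1,p_2,p_3$ and $p'_1,p'_2,p'_3$ carry equally many ones. In particular, the labels of a unit have even sum. An assignment can treat a unit in two ways.

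- **Idle with symbol $s\in\Sigma$.** Use the cell $(p_4,p'_4)$, and a fixed bijection between the two triples that preserves the labels of state $s$. No cell is violated in state $s$ or in state $*$.
- **Active.** Use $(p_3,p'_4)\in B_1$ and $(p_4,p'_3)\in B_3$. Neither cell is violated in any state of $\Sigma$. The *terminals* $p_1,p_2,p'_1,p'_2$ remain to be assigned.

**LEMMA 4.1.1.** *Let $k\le a$ be odd, let $u\ge k$ and $3u\le b$, and choose $u$ disjoint units. The other lines can be given fixed labels and matched by fixed nonviolated cells so that the following hold.*

1. *Every labeling of the units with even sum extends to an odd labeling.*
2. *Every bijection between the rows and columns of the units that has $k$ cells in $B_1$ extends to a feasible assignment.*

**Proof:** Such a bijection has $k$, $3u-k$, $k$, $u-k$ cells in $B_1,B_2,B_3,B_4$. These numbers are at most $r_1,r_2,r_3,r_4$. Match the other lines so as to make up the differences. Give label $1$ to the rows of the $r_1-k$ fixed cells in $B_1$, and label $0$ to the remaining lines outside the units. The sum of all labels is then congruent to $r_1-k$, and $k$ is odd. ■

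### 4.2. Groups and Plans

A *group* consists of $N\ge8$ units, and its set of states is $Z=\Omega^N$. A *plan* $y$ for a group chooses an active position $j\in\{1,\dots,N\}$ and a symbol $y_l\in\Sigma$ for every other position $l$. The set $Y$ of plans has $N8^{N-1}$ elements.

Take one group for each vertex of $H$, and assume that $k\le a$ and $3kN\le b$. By Lemma 4.1.1, each $z\in Z^k$ defines an odd labeling, whose cost matrix we call $d^z$. Each $y\in Y^k$ defines a feasible assignment $x^y$ as follows. Treat the units as the plans prescribe. For each arc of $H$, match the corresponding row terminal at its tail to the corresponding column terminal at its head.

Let $Z_y$ be the set of $z$ in which every active unit has a state in $\Sigma$, and every idle unit has either its prescribed symbol or $*$. On $Z_y$ the states of the active units form a vector $w\in\Sigma^k$, and

$$d^z\cdot x^y=\nu(w).\tag{5}$$

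Put $\kappa=1/15$. Let $\mu_{y,w}$ be the distribution on $Z_y$ in which the active states are $w$, and each idle unit independently has state $*$ with probability $\kappa$. For a function $f$ on $Z^k$ define

$$f_y(w)=\mathbb E_{\mu_{y,w}}f,\qquad \Lambda_y(f)=\tilde{\mathbb E}f_y,\qquad \eta=10^{4k}N^{-\Delta/4}.$$

We use the notation $f_y(s)$ in the same way for a single group.

Let $\pi$ be the distribution on $\Omega$ with $\pi(*)=\kappa$ and $\pi(s)=(1-\kappa)/8$ for $s\in\Sigma$.

**LEMMA 4.2.1.** *Let $f$ map $Z$ into a Euclidean space, and let $\|f\|$ be its norm in $L^2(\pi^N)$. For $s,s'\in\Sigma$,*
$$\mathbb E_y|f_y(s)|^2\le9\|f\|^2,\qquad \mathbb E_y|f_y(s)-f_y(s')|^2\le\frac{270}N\|f\|^2 .$$

**Proof:** For a uniform plan, the idle states are independent with law $\pi$. The first bound follows from Jensen's inequality and $\pi(s)>1/9$.

The map $g\mapsto(1-\kappa)g(\cdot)+\kappa g(*)$ from $L^2(\Omega,\pi)$ to $L^2(\Sigma)$ preserves means and multiplies variances by at most $1-\kappa$. Write $f=\sum_Sf_S$ orthogonally, where $f_S$ depends only on the positions in $S$ and has mean zero in each of them. For fixed $j$, only the terms with $j\in S$ contribute to the difference. Their contributions are orthogonal and have squared norm at most $18(1-\kappa)^{|S|-1}\|f_S\|^2$. Now average over $j$ and use $|S|(1-\kappa)^{|S|-1}\le1/\kappa$. ■

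## CHAPTER 5. The Lower Bound for Semidefinite Formulations

We first record an inequality of Powers–Størmer type.

**LEMMA 5.0.1.** *For PSD matrices $A$ and $A'$, we have $\|(\sqrt A-\sqrt{A'})^2\|_F\le\|A-A'\|_F$.*

**Proof:** Let $u$ be a unit eigenvector of $\sqrt A-\sqrt{A'}$ with eigenvalue $\lambda$. Then $u^T(A-A')u=\lambda\,u^T(\sqrt A+\sqrt{A'})u$, which has absolute value at least $\lambda^2$. Sum the squares over an orthonormal eigenbasis. ■

The next lemma says that $\Lambda_y$ is almost nonnegative on any small factorization.

**LEMMA 5.0.2.** *Let $F$ on $Z^k$ and $G$ on $Y^k$ take PSD values of order $m$, with $\operatorname{tr}F\le\tau_1$ and $\operatorname{tr}G\le\tau_2$. Then*
$$\mathbb E_y\max\{0,\,-\Lambda_y(\operatorname{tr}F(\cdot)G(y))\}\le\sqrt m\,\tau_1\tau_2\,\eta .$$

**Proof:** *One group.* Fix $s_0\in\Sigma$. Let $A$ be a PSD-valued function on $Z$, and let $y\in Y$. Put

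$$W_{s_0}=\sqrt{A_y(s_0)},\qquad W_s=N^{1/4}\Big(\sqrt{A_y(s)}-\sqrt{A_y(s_0)}\Big)\quad(s\ne s_0).$$

Place these eight matrices side by side to form $W$, and put $A'(y)=W^TW$. Define $e(s)\in\mathbb R^\Sigma$ to have entry $1$ at $s_0$, entry $N^{-1/4}$ at $s$ if $s\ne s_0$, and zeros elsewhere. Then

$$A_y(s)=(e(s)\otimes I)^TA'(y)\,(e(s)\otimes I).$$

By Lemma 5.0.1,

$$\|A'(y)\|_F=\|WW^T\|_F\le\|A_y(s_0)\|_F+\sqrt N\sum_{s\ne s_0}\|A_y(s)-A_y(s_0)\|_F .$$

By Lemma 4.2.1, the $L^2$ norm of $A'$ is at most $3+7\sqrt{270}<120$ times that of $A$.

*All groups.* Start with $F$ and apply this step to one group after another, holding the other variables fixed. Averaging over a later group commutes with the congruences already introduced. We obtain PSD matrices $F'(y)$ of order $8^km$ such that

$$F_y(w)=(e(w)\otimes I)^TF'(y)\,(e(w)\otimes I),\qquad e(w)=\bigotimes_ve(w_v),\qquad \mathbb E_y\|F'(y)\|_F\le120^k\tau_1 .$$

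Take the trace of each $m\times m$ block of $F'(y)$ against $G(y)$. This gives a PSD matrix $\Gamma_y$ of order $8^k$ with

$$\operatorname{tr}F_y(w)G(y)=e(w)^T\Gamma_ye(w),\qquad \mathbb E_y\operatorname{tr}\Gamma_y\le\tau_2\sqrt{8^km}\;120^k\tau_1 .$$

*Truncation.* The coordinate of $e(w)$ indexed by $\sigma\in\Sigma^k$ is $\prod_{v:\sigma_v\ne s_0}N^{-1/4}\mathbf 1[w_v=\sigma_v]$. For each $w$, at most $2^k$ coordinates are nonzero. Let $e'(w)$ retain the coordinates with at most $\Delta$ factors. Then $e'^T\Gamma_ye'$ is a sum of squares of functions of degree at most $\Delta$, so $\tilde{\mathbb E}$ is nonnegative on it. It differs from $e^T\Gamma_ye$ by at most $2^{k+1}N^{-\Delta/4}\operatorname{tr}\Gamma_y$ at every $w$. Since $|D|\le4^k$ and $2(8\sqrt8\cdot120)^k\le10^{4k}$, the result follows. ■

**Proof of Theorem 1.0.2:** Fix a constant $N_0\ge40$ so large that $4kN\eta\le N^{-hk/1600}$ for all $N\ge N_0$ and all large $k$. Let $k$ be the largest odd integer not exceeding $\min\{a,b/(3N_0)\}$, and put $N=\lfloor b/(3k)\rfloor$. For $a_0$ large we have $k\ge a/(6N_0)$ and $N\ge\max\{N_0,b/(6a)\}$. Hence

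$$\beta\le(2eb/a)^a\le N^{2a}\le N^{12N_0k}.$$

It follows that $4kN\eta\le\beta^{-c_1}$ for an absolute constant $c_1>0$.

Suppose that all inequalities $d^z\cdot x\ge\epsilon$, with $\epsilon=\beta^{-c}$, are valid for $P$. Theorem 2.1.1 gives

$$d^z\cdot x^y-\epsilon=\operatorname{tr}F(z)G(y),$$

with factors of order $m\le2\beta^c$. The left side is at most $4kN$.

Restrict the factors to the range of $\sum_zF(z)$. Choose a matrix of maximum determinant in the convex hull of the $F(z)$, and apply dual congruences to $F$ and $G$ to make it the identity. Optimality of the determinant gives $\operatorname{tr}F(z)\le m$. As the identity is a convex combination of the $F(z)$, we also have $\operatorname{tr}G(y)\le4kN$.

By (5) and Lemma 2.2.1, $\Lambda_y(\operatorname{tr}F(\cdot)G(y))=-\epsilon$ for every $y$. Lemma 5.0.2 now gives

$$\beta^{-c}\le m^{3/2}\,4kN\eta\le3\beta^{3c/2-c_1}.$$

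This is false when $c\le c_1/5$ and $a_0$ is large. So some $d^z$ has infimum less than $\beta^{-c}$ over $P$. Its minimum over $Q$ is at least $1$ by Lemma 3.0.3. ■

**Proof of Theorem 1.0.1:** The upper bound is Lemma 3.0.1. If $a\ge a_0$, apply Theorem 1.0.2 with $P=Q$ and combine it with Lemma 3.0.2. If $a<a_0$, then $\beta\le n^{a_0}$ and Lemma 3.0.2 suffices. Decrease $c$ to cover both cases. ■

**Proof of Corollary 1.0.4:** Enumerating the $k$ rows that use red edges gives the upper bound $n^2\binom nk$.

For the lower bound, keep only the red edges in $B_1$ and the blue edges elsewhere. This face of $P_{n,k}$ is $Q$ with $r_1=k$. Choose the blocks so that $r_3=\lceil k/4\rceil$ and $r_2,r_4\ge n/8$. Then $\beta\ge(1+n/(8k))^{k/4}\ge\binom nk^{\Omega(1)}$, and Theorem 1.0.1 applies. ■

## CHAPTER 6. The Lower Bound for Deciding Feasibility

Now $\epsilon$ may be far smaller than the error $\eta$. We will subtract the large terms of the factorization that are multiples of null functions, and rescale what remains. This requires an estimate that does not depend on the size of the subtracted terms.

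### 6.1. Cancellation and Scaling

**LEMMA 6.1.1.** *Let $U$ be a space of functions on $Z^k$ of dimension at most $R$. For each $y\in Y^k$ let $f^y$ be a function with $|f^y|\le1$. Suppose that on $Z_y$ it is a sum of products $g(w)u(z)$, with $g$ null and $u\in U$. Then*
$$\mathbb E_y\Lambda_y(f^y)\le\sqrt R\,\eta .$$

**Proof:** Consider one group and a plan $y$ with active position $j$. For a function $g$ on $\Sigma$, extended by $g(*)=0$, define

$$\psi_y[g](z)=g(z_j)\prod_{l\ne j}\big(\mathbf 1[z_l=y_l]-\mathbf 1[z_l=*]\big),\qquad \phi_y(z)=\prod_{l\ne j}\big(\mathbf 1[z_l=y_l]-\kappa\big).$$

Extend both definitions to $k$ groups by tensor products. Then $\psi_y[g]$ is supported on $Z_y$, and $\psi_y[g]\,\phi_y=\sum_wg(w)\mu_{y,w}$. Define a matrix indexed by $Y^k\times Y^k$ by

$$\Phi(y,y')=8^{-k}\sum_zf^y(z)\,\psi_y[D](z)\,\phi_{y'}(z).$$

Its diagonal entries are $\Lambda_y(f^y)$. We bound its rank and its norm.

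*Rank.* For one group, suppose that $g$ has sum zero. Then $\psi_y[g]$ lies in the $N$th tensor power of the sum-zero subspace of $\mathbb R^\Omega$. This power has dimension $8^N=(8/N)|Y|$. For constant $g$, the functions $\psi_y[g]$ span at most $|Y|$ dimensions.

Let $\mathcal W$ be the span of all $\psi_y[\chi]$, where $y\in Y^k$ and $\chi$ is a character of degree greater than $\Delta$. Summing over the sets of groups on which $\chi$ depends gives

$$\dim\mathcal W\le2^k(8/N)^\Delta|Y|^k .$$

If $g$ is null, then $Dg$ is a combination of such characters. Hence $f^y\psi_y[D]$ is a sum of products $u\,\psi_y[Dg]$ with $u\in U$ and $\psi_y[Dg]\in\mathcal W$. Therefore $\operatorname{rank}\Phi\le R\dim\mathcal W$.

*Norm.* Put $\mu_y=\mathbb E_w\mu_{y,w}$, so that $\Phi(y,y')=\mathbb E_{\mu_y}[f^yD\,\phi_{y'}/\phi_y]$. Consider one group and fix $y$. For $l\ne j$, let $\varepsilon_l$ equal $-\kappa/(1-\kappa)$ if $z_l=y_l$, and $1$ if $z_l=*$. Under $\mu_y$ these variables are independent of each other and of $z_j$. They have mean $0$ and variance $1/14$.

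Given $y'$, let $S$ be the set of positions $l\ne j$ at which $y'$ is active or has a symbol other than $y_l$. Then $\phi_{y'}/\phi_y$ equals $\prod_{l\in S}\varepsilon_l$ times a function of $z_j$ bounded by $1/\kappa$. So ratios with different sets $S$ are orthogonal. A given $S$ arises from $(1+8|S|/7)7^{|S|}$ plans, and the squared norms of their ratios sum to at most

$$225\,(1+8|S|/7)\,2^{-|S|}\le256 .$$

Thus the Gram matrix of the ratios has operator norm at most $256$. For $k$ groups the norm is at most $256^k$. Hence $\sum_{y'}\Phi(y,y')^2\le256^k16^k$ for every $y$.

Finally, $\operatorname{tr}\Phi\le\sqrt{\operatorname{rank}\Phi}\,\|\Phi\|_F$. Dividing by $|Y|^k$ gives

$$\mathbb E_y\Lambda_y(f^y)\le\sqrt R\;256^kN^{-\Delta/2}\le\sqrt R\,\eta.\qquad■$$

**LEMMA 6.1.2.** *Consider at most $R$ nonnegative functions $f_i$ on a finite set, and put $\theta=1/(2R^3)$. There is a function $\alpha\ge0$, vanishing on at most a fraction $1/R$ of the set, such that each $\alpha f_i$ is either zero or a positive multiple of a function with values in $[0,1]$ and mean $\theta$.*

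**Proof:** While the remaining support of some $f_i$ is nonempty and has measure at most $R^{-2}$, delete that support. At most $1/R$ of the set is deleted. Let $X$ be what remains, and discard the functions that vanish on $X$. Consider

$$\Psi(u)=\theta\sum_iu_i-\mathbb E\Big[\mathbf 1_X\ln\Big(1+\sum_ie^{u_i}f_i\Big)\Big].$$

With $u^\pm=\max_i\max\{0,\pm u_i\}$, we have $\Psi(u)\le-u^+/(2R^2)-\theta u^-+O(1)$. So $\Psi$ attains a maximum. At a maximizer put $\alpha=\mathbf 1_X/(1+\sum_ie^{u_i}f_i)$. Then $0\le e^{u_i}\alpha f_i\le1$, and the equation $\partial\Psi/\partial u_i=0$ says that this function has mean $\theta$. ■

### 6.2. Rings and Placements

We next hide the $k$ groups among many other units, without using further cells of $B_1$. Let $k$ be the largest odd integer not exceeding $\min\{a,b^{1/20}\}$, and put

$$M=\lfloor b/3126\rfloor,\quad N=\lfloor M^{1/4}\rfloor,\quad \delta=h/10^7,\quad R=M^{100\delta k},\quad \theta=1/(2R^3).$$

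We take $a_0$ large. Then $k\le2M^{1/20}$, $kN\le M^{1/3}$, $20\delta k\le\Delta/2$ and $\eta\le M^{-hk/4000}$.

Identify $\Omega$ with $\{1,2,4,\dots,256\}\subset K$. All nonzero differences of elements of $\Omega$ are distinct.

A *ring* consists of 521 units indexed by $t\in K$. It has a state $\omega\in K$. Its unit $t$ is then in state $\omega-t$ if $\omega-t\in\Sigma$, and in state $*$ otherwise. A *mirror ring* is defined in the same way, except that in each unit the labels of $p_l$ and $p'_l$ are exchanged for every $l$. Two observations allow us to assign rings.

- Suppose that a ring has its state in $t+\Omega$. Each unit other than $t$ has at most one possible state besides $*$, because the differences are distinct. So these units can be made idle without violations. The ring then behaves like the single unit $t$, in state $\omega-t$.
- Suppose that a ring and a mirror ring have states with $\omega-t=\omega'-t'$. Match the rows and columns of unit $t+u$ to the corresponding columns and rows of mirror unit $t'+u$, for every $u\in K$. This uses only $B_2$ and $B_4$ and violates no cell.

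Take $M$ rings and $M-kN$ mirror rings. They contain at most $b/3$ units. By Lemma 4.1.1, every vector $\omega$ of their states gives an odd labeling, with cost matrix $d^\omega$. We give these vectors the uniform distribution.

There are $kN$ *single slots*, one for each position of the $k$ groups. There are also $M-kN$ *pairs*, each consisting of a ring slot and a mirror slot. A *place* is a single slot or a pair. A *placement* $\gamma$ puts the rings bijectively into the single slots and ring slots, and the mirror rings bijectively into the mirror slots. It also gives each slot an offset in $K$. The *value* of a slot is the state of its occupant minus its offset.

A plan $y\in Y^k$ and a placement $\gamma$ define a feasible assignment $x^{y,\gamma}$, by the two observations and Section 4.2. Let $Z_{y,\gamma}$ be the set of $\omega$ for which the values of the single slots lie in $Z_y$ and the two values in each pair agree. On this set,

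$$d^\omega\cdot x^{y,\gamma}=\nu(w).\tag{6}$$

Regard $\Lambda_y$ as a signed measure on the values of the single slots. Extend it to all slots by giving each pair an independent uniform common value. Let $\Lambda_{y,\gamma}$ be the corresponding signed measure on the vectors $\omega$.

A *partial placement* $\rho$ specifies the occupants and offsets of some places, and $|\rho|$ is the number of these places. Suppose that $|\rho|\le\Delta$. By Lemma 2.2.1(3), the marginal of $\Lambda_y$ on these places is a probability distribution, with nonzero values at least $521^{-|\rho|}$. Each point in its support fixes the states of the occupants of $\rho$, and so defines a *cylinder* of vectors $\omega$. Let $\mathcal C(y,\rho)$ be the set of these cylinders. The same lemma shows that, for $\gamma\supseteq\rho$,

$$1-\sum_{C\in\mathcal C(y,\rho)}\mathbf 1_C\quad\text{is a null function of $w$ on }Z_{y,\gamma}.\tag{7}$$

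**LEMMA 6.2.1.** *Fix $y$, and let $\mathcal B$ be a set of placements of density at least $M^{-\delta k}$. There is a partial placement $\rho$, with $|\rho|\le20\delta k$, such that $\mathcal B'=\{\gamma\in\mathcal B:\rho\subseteq\gamma\}$ has density at least $1/R$ and*
$$\mathbb E_{\gamma\in\mathcal B'}\Lambda_{y,\gamma}(g)\ge\theta/2$$
*for every $[0,1]$-valued $g$ of mean $\theta$ that is supported on one cylinder of $\mathcal C(y,\rho)$.*

**Proof:** Choose $\rho$ to maximize $M^{-|\rho|/20}\Pr[\mathcal B\mid\rho]$. Comparison with the empty placement gives $|\rho|\le20\delta k$ and $\Pr[\mathcal B\mid\rho]\ge M^{-\delta k}$. Since $\Pr[\rho]\ge(521M)^{-2|\rho|}$, the density of $\mathcal B'$ is at least $1/R$. Call the other places and their occupants *free*. Maximality gives

$$\Pr_{\gamma\in\mathcal B'}[\rho'\subseteq\gamma]\le M^{|\rho'|/20}\Pr[\rho'\mid\rho]\tag{8}$$

for every partial placement $\rho'$ on free places.

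Restrict $g$ to its cylinder, and let $\bar g$ be its mean there. Let $p$ be the mass of the cylinder under $\Lambda_{y,\gamma}$, which is the same for all $\gamma\supseteq\rho$. Then $\bar g\ge521^{|\rho|}\theta$, so $p\bar g\ge\theta$.

Condition $\Lambda_y$ on the corresponding slot values, and let $\lambda(\xi)$ be the integral of the character $\chi_\xi$ of the free slot values. We have $\lambda(0)=1$, and the following three properties.

- **(a)** $\lambda(\xi)=0$ unless the support of $\xi$ is a union of places.
- **(b)** $|\lambda(\xi)|\le1$ if $|\xi|\le\Delta/2$. Indeed, the relevant marginal is a probability distribution.
- **(c)** $|\lambda(\xi)|\le32^k\vartheta^{\,i(\xi)}$, where $i(\xi)$ counts the idle single slots in the support of $\xi$, and $\vartheta<1$ is an absolute constant. Indeed, the active slots contribute at most $4^k8^{|\rho|}$. Each counted slot contributes an independent factor $(1-\kappa)\chi(s)+\kappa\chi(*)$ with $\chi$ a nontrivial character of $K$. Its modulus is less than $1$ because 521 is prime.

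Write the free part of $\gamma\in\mathcal B'$ as a bijection $\sigma$ and a vector of offsets $t$. Fourier expansion gives

$$p^{-1}\,\mathbb E_{\gamma\in\mathcal B'}\Lambda_{y,\gamma}(g)=\bar g+\sum_{\ell\ge1}\mathcal E_\ell,\qquad \mathcal E_\ell=\mathbb E_{\gamma\in\mathcal B'}\sum_{|\xi|=\ell}\hat g(\sigma\xi)\,\chi_\xi(t)\,\lambda(\xi).$$

It suffices to show that $\sum_\ell|\mathcal E_\ell|\le\bar g/2$. By Cauchy–Schwarz, $|\mathcal E_\ell|^2\le X_\ell X'_\ell X''_\ell$, where

$$X_\ell=\mathbb E_\sigma\sum_{|\xi|=\ell}\big|\mathbb E[\chi_\xi(t)\mid\sigma]\big|^2,\qquad X'_\ell=\sum_{|\xi|=\ell}|\hat g(\xi)|^2,\qquad X''_\ell=\max_{|\xi|=\ell}\mathbb E_\sigma|\lambda(\sigma^{-1}\xi)|^2 .$$

Here $(\sigma,t)$ is drawn from $\mathcal B'$.

Put $q=\ln(1/\theta)$, so that $q=O(k\log M)$. Let $\mu_\sigma$ be the density of the offset vectors that occur with $\sigma$ in $\mathcal B'$. Then $\mathbb E_\sigma\mu_\sigma^{-1}\le1/\Pr[\mathcal B\mid\rho]\le e^q$. Also $\bar g\ge e^{-q}$. By (4), Parseval's identity and Jensen's inequality, both $X_\ell$ and $X'_\ell/\bar g^2$ are at most

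$$\min\{e^2(521q)^\ell,\ e^q\}.\tag{9}$$

To bound $X''_\ell$, fix $\xi$ of weight $\ell$ on the free occupants. By (a), we may assume that at least half of its support consists of ordinary rings. Suppose that $\sigma$ is uniform, and condition on the positions of the mirror rings. For the support to fill a union of places, its ordinary rings must all fall into at most $kN+\ell$ specified slots, out of at least $M/2$. For $\ell\le M/8$ this has probability at most

$$\big(2(kN+\ell)/M\big)^{\ell/2}.\tag{10}$$

Three cases remain.

**Case 1: $\ell\le M^{1/3}$.** By (b) and (c), we have $|\lambda|^2\le C^\ell$ at weight $\ell$, for an absolute constant $C$. The event in (10) is a disjoint union of events $\rho'\subseteq\gamma$ with $|\rho'|\le\ell$. So (8) gives $X''_\ell\le(2C\,M^{1/20-1/3})^\ell$. Since $q\le M^{1/20+o(1)}$, (9) yields $|\mathcal E_\ell|\le\bar g\,M^{-\ell/12}$.

**Case 2: $M^{1/3}<\ell\le M/8$.** The law of $\sigma$ has density at most $e^q$ with respect to the uniform law. By (c), (9) and (10),

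$$|\mathcal E_\ell|^2\le\bar g^2e^{3q}\,32^{2k}\,2^{-\ell/2}.$$

**Case 3: $\ell>M/8$.** At least $1/16$ of the free ordinary rings lie in the support of $\xi$. There are at least $kN/2$ free idle single slots. Under the uniform law their occupants are sampled without replacement. The expectation of $\vartheta^{2i(\sigma^{-1}\xi)}$ is at most its value for sampling with replacement [11, Theorem 4]. Therefore

$$|\mathcal E_\ell|^2\le\bar g^2e^{3q}\,32^{2k}\big(1-(1-\vartheta^2)/16\big)^{kN/2}.$$

We have $q=o(kN)$ and $kN\le M^{1/3}$, and there are at most $2M$ values of $\ell$. So the three cases sum to $o(\bar g)$ as $M\to\infty$, uniformly in $k$. ■

### 6.3. Proof of Theorem 1.0.3

Suppose that every $d^\omega$ has a positive infimum over $P$, and let $\epsilon>0$ be a common lower bound. Take $c\le\delta/8$. By Theorem 2.1.1,

$$d^\omega\cdot x^{y,\gamma}=\sum_if_i(\omega)\,g_i(y,\gamma),\tag{11}$$

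with at most $M^{\delta k}$ terms and all factors nonnegative. We include the term with $f_0=\epsilon$ and $g_0=1$.

*Scaling.* Consider all functions $f_i\mathbf 1_C$, where the cylinder $C$ fixes the states of at most $40\delta k$ rings of either kind. There are at most $R$ such functions. Lemma 6.1.2 gives $\alpha\ge0$ with

$$\alpha f_i\mathbf 1_C=\lambda_{i,C}\,h_{i,C}.$$

Here either $\lambda_{i,C}=0$ and $h_{i,C}=0$, or $\lambda_{i,C}>0$ and $h_{i,C}$ is $[0,1]$-valued with mean $\theta$. Every such cylinder has measure greater than $1/R$, so $\lambda_{0,C}>0$. Define

$$\lambda_i(y,\rho)=\max_{C\in\mathcal C(y,\rho)}\lambda_{i,C},\qquad T_i(y,\gamma)=g_i(y,\gamma)\min_{\rho\subseteq\gamma,\ |\rho|\le20\delta k}\lambda_i(y,\rho).$$

In particular, $T_0>0$.

*A dominant term.* Fix $y$. For some index $i^*$, the set $\mathcal B$ of placements at which $T_{i^*}$ is the largest of the $T_i$ has density at least $M^{-\delta k}$. Let $\rho^*$ and $\mathcal B'_y$ be given by Lemma 6.2.1. Choose $C^*\in\mathcal C(y,\rho^*)$ attaining $\lambda_{i^*}(y,\rho^*)$.

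For $\gamma\in\mathcal B'_y$, put $\rho_{i^*}=\rho^*$. For each $i\ne i^*$, let $\rho_i$ attain the minimum that defines $T_i$. Set

$$f^{y,\gamma}=\frac1{g_{i^*}(y,\gamma)\,\lambda_{i^*}(y,\rho^*)}\ \sum_ig_i(y,\gamma)\sum_{C\in\mathcal C(y,\rho_i)}\alpha f_i\mathbf 1_C .$$

The denominator is at least $T_{i^*}=\max_iT_i>0$. So $f^{y,\gamma}$ is a combination of the $h_{i,C}$ with coefficients in $[0,1]$, and the coefficient of $h_{i^*,C^*}$ is $1$. In particular, $0\le f^{y,\gamma}\le R$. For $\gamma\notin\mathcal B'_y$ put $f^{y,\gamma}=0$.

*Upper estimate.* Let $U$ be the span of the functions $\alpha f_i$. It contains $\alpha$ and has dimension at most $R$. By (6), (7) and (11), on $Z_{y,\gamma}$ the function $f^{y,\gamma}$ is a sum of products of null functions with members of $U$. Fix $\gamma$ and the common values of the pairs, apply Lemma 6.1.1, and then average. This gives

$$\mathbb E_{y,\gamma}\Lambda_{y,\gamma}(f^{y,\gamma})\le R^{3/2}\eta .$$

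*Lower estimate.* Apply Lemma 5.0.2 in the same way, with matrices of order one. For each fixed $(i,C)$ it gives

$$\mathbb E_{y,\gamma}\max\{0,-\Lambda_{y,\gamma}(h_{i,C})\}\le\eta .$$

So the terms other than the dominant one contribute at least $-R\eta$ in total. By Lemma 6.2.1, the dominant term contributes at least $\theta/(2R)$. Hence

$$\frac1{4R^4}-R\eta\le R^{3/2}\eta .$$

This implies $1\le8R^{11/2}\eta$. But $R=M^{hk/10^5}$ and $\eta\le M^{-hk/4000}$, which is a contradiction for $a_0$ large.

Therefore some $d^\omega$ has infimum at most $0$ over $P$. Its minimum over $Q$ is at least $1$ by Lemma 3.0.3. ■

## CHAPTER 7. Conclusion

For all positive block counts, the smallest linear and semidefinite formulations of $Q^{n,r_1}_{n_1,n_2}$ have size $(n\beta)^{\Theta(1)}$. Thus enumerating the lines of one side of the $2\times2$ table is optimal up to a polynomial. When $\beta$ is superpolynomial, no collection of facet classes that has a polynomial-size formulation can be complete. For $a_0\le a\le b^{1/20}$, linear programs need size $\beta^{\Omega(1)}$ even for the feasibility question.

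The constant $c$ is small, and we have not tried to optimize it. We have not proved the feasibility bound for semidefinite relaxations. For linear relaxations it matches the upper bound, up to a polynomial in $n\beta$, only in the range just stated. Finally, our results concern size. They leave open whether $Q$ has an explicit description by exponentially many inequalities, as the matching polytope does.
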